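# Asymptotically Universal Best-of-Both-Worlds Algorithms for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent regret bounds for semi-bandits have so far been obtained a few at a time, each with a purpose-built algorithm. We show that, to leading order, one algorithm competes with every bound of a natural additive form. Call a nonnegative Lipschitz function $\phi$ of the loss vector *attainable* if some algorithm, possibly tailored to $\phi$, has regret at most $\sqrt{\Phi_T}+o(\sqrt T)$, where $\Phi_T=\mathbb E\sum_t\phi(\ell(t))$. For every action set $\mathcal A$ and losses in $[-1,1]^d$, we construct an algorithm with regret $O(\log|\mathcal A|)\sqrt{\Phi_T}+o(\sqrt T)$ against adaptive adversaries, for all attainable $\phi$ at once. In the stochastic regime with a unique optimal action, the same algorithm turns each such bound into a logarithmic gap-dependent bound that tolerates corruptions. A second version covers functions of finitely many consecutive losses, such as path-length, against oblivious adversaries. On some action sets, a factor of order $\sqrt{\log|\mathcal A|/\log\log|\mathcal A|}$ is unavoidable. The lower-order terms are not explicit, and the algorithms are not computationally efficient.

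## 1 INTRODUCTION

In a combinatorial semi-bandit, a learner repeatedly selects a subset of $d$ base-arms from a known family $\mathcal A\subseteq\{0,1\}^d$. In round $t$ it plays $a(t)\in\mathcal A$, pays $\langle\ell(t),a(t)\rangle$, and sees the losses of the selected base-arms only. Its regret is
$$R_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle\ell(t),a(t)-a\rangle .$$

If actions have at most $m$ base-arms, the worst-case regret is of order $\sqrt{mdT}$ (Audibert et al., 2014). For i.i.d. losses with minimum gap $\Delta$, the regret can be logarithmic in $T$. A best-of-both-worlds (BOBW) algorithm has guarantees of both kinds without being told the regime (Bubeck and Slivkins, 2012; Zimmert et al., 2019).

Much work aims to replace $T$ by a quantity that is small on easy data. Examples are the loss $L^*$ of the best action, the variation $Q_2=\min_z\mathbb E\sum_t\|\ell(t)-z\|^2$, and the path-length $V_1=\mathbb E\sum_t\|\ell(t)-\ell(t-1)\|_1$. Wei and Luo (2018) used different algorithms for different quantities. Ito (2021) and Tsuchiya, Ito and Honda (2023) obtained the best of these with one BOBW algorithm, and the latter also adapted to variances. Other forms of easiness, such as sparsity and correlation, have been treated by yet other algorithms.

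We ask whether this process has an end point. *Is there one algorithm that has every data-dependent bound that any algorithm can have?* There are reasons for doubt. Generic methods for combining bandit algorithms lose a power of their number. Moreover, a learner that sees only part of each loss vector generally cannot evaluate the quantities it must adapt to.

**Contribution of This Study.** We answer the question affirmatively for the leading term of additive bounds, up to a factor $O(\log|\mathcal A|)$. Our algorithm is follow-the-regularized-leader (FTRL) with learned designs, or FLD. It has a round-wise version, FLD-R, and a block-wise version, FLD-B. Each takes only $\mathcal A$ and $T$ as input. Below, losses lie in $[-1,1]^d$, $\phi$ is nonnegative and Lipschitz, and $\lambda=2+\log|\mathcal A|$.

**Theorem 1 (Informal).** Let $\Phi_T=\mathbb E\sum_t\phi(\ell(t))$. Suppose that some algorithm has regret at most $\sqrt{\Phi_T}+o(\sqrt T)$, even if only on i.i.d. losses. Then FLD-R satisfies
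$$R_T\le O(\lambda)\sqrt{\Phi_T}+o(\sqrt T)$$
against every adaptive adversary. For i.i.d. losses with a unique optimal action, and for every $\epsilon>0$,
$$R_T\le\Big(O(\lambda^2)\frac{\mathbb E\phi+\epsilon}{\Delta}+B\Big)\log T,$$
where $B$ depends on $\mathcal A$, $\phi$ and $\epsilon$ but not on the distribution.

**Theorem 2 (Informal).** Let $\phi$ depend on finitely many consecutive loss vectors, and suppose that some algorithm attains its bound against adaptive adversaries. Then FLD-B has the guarantees of Theorem 1 against oblivious adversaries.

Table 1: Leading terms of regret bounds, up to universal constants.

| Reference | Adversarial regime | Stochastic regime |
|---|---|---|
| Zimmert et al. (2019) | $\sqrt{mdT}$ | $md\log T/\Delta$ |
| Ito (2021) | $\sqrt{d\min\{L^*,Q_2,V_1\}\log T}$ | $md\log T/\Delta$ |
| Tsuchiya et al. (2023) | the same, with $mT-L^*$ added to the minimum | refined by per-arm variances and gaps |
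| FLD-R | $\lambda\sqrt{\Phi_T}$ for all attainable memoryless $\phi$ | $\lambda^2(\mathbb E\phi+\epsilon)\log T/\Delta$ |
| FLD-B | the same with finite memory, oblivious adversary | the same |

The factor $\lambda$ cannot be replaced by a constant. Theorem 5 gives a lower bound of order $\sqrt{\lambda/\log\lambda}$.

These results concern the coefficients of $\sqrt T$ and of $(\log T)/\Delta$. The constant $B$ comes from a compactness argument and may be enormous. When $\Phi_T=o(T)$, the adversarial guarantee is only $o(\sqrt T)$. Corollary 1 shows how to keep the adversarial bounds of Tsuchiya et al. (2023) in that range as well.

## 2 RELATED WORK

Particular data-dependent bounds include those of Neu (2015) for small losses, Bubeck et al. (2018) for variation and sparsity, Thune and Seldin (2018) for the effective range, and Bubeck et al. (2019) for path-length. Zhou et al. (2024) treat covariances in the stochastic regime. Dann et al. (2023) and Zhang (2026) combine particular data-dependent bounds with BOBW guarantees.

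Under full information, Foster et al. (2015) study which adaptive bounds are achievable, and Cutkosky (2019) combines guarantees. Under bandit feedback, generic combination has a polynomial cost (Agarwal et al., 2017). Guarantees that favor different comparators can be incompatible (Lattimore, 2015), which is why our $\phi$ does not depend on the comparator.

The closest technique is exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). It optimizes the sampling distribution and the loss estimator for a *known* class of environments. Foster et al. (2022) relate its performance to lower bounds for that class. We learn these objects from the data and compete with all attainable bounds together.

We borrow several other ideas:

- a Tsallis exponent near $1-1/\log|\mathcal A|$ (Zimmert and Lattimore, 2019);
- a small bias in play that offsets variance (Allenberg et al., 2006; Bubeck et al., 2019);
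- label-efficient exponential weights (Cesa-Bianchi et al., 2005);
- self-bounding (Wei and Luo, 2018; Zimmert and Seldin, 2021).

The adversary in Lemma 4 cancels its predictable drift, like the informed trader of Kyle (1985). The tree in Theorem 5 follows the branching experts of Gofer et al. (2013).

## 3 PRELIMINARIES

We write $\mathcal P(S)$ for the distributions on a finite set $S$. The notation $O(\cdot)$ hides only universal constants.

### 3.1 Combinatorial Semi-Bandits

Let $K=|\mathcal A|\ge2$, $\lambda=2+\log K$ and $m=\max_a\|a\|_1$. Each base-arm belongs to some action, and the horizon $T\ge3$ is known. Losses lie in $[-1,1]^d$. If all actions have the same size, the map $\ell\mapsto2\ell-\mathbf 1$ identifies the $[0,1]^d$ model with ours, up to a factor of two in the regret.

### 3.2 Considered Regimes

An *adaptive* adversary chooses $\ell(t)$ using private randomness and all earlier losses and actions. An *oblivious* adversary chooses losses independently of the learner's randomness.

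In the *stochastic regime with adversarial corruptions*, $\ell'(t)\sim\mathcal D$ is drawn independently of the past. The adversary then replaces it by $\ell(t)$ without seeing $a(t)$. The corruption level is $C=\mathbb E\sum_t\|\ell(t)-\ell'(t)\|_\infty$, and $C=0$ gives the *stochastic regime*. In these two regimes we assume that the mean of $\mathcal D$ has a unique optimal action $a^*$. The smallest gap of another action is $\Delta$.

### 3.3 Attainable Bounds

A *statistic* of memory $k\ge0$ and size $G\ge1$ is a function $\phi:([-1,1]^d)^{k+1}\to[0,G]$ that is $G$-Lipschitz in the supremum norm. Put
$$\Phi_T=\mathbb E\sum_{t=k+1}^T\phi(\ell(t-k),\dots,\ell(t)),\qquad \phi_{\mathcal D}=\mathbb E_{\mathcal D^{k+1}}\phi .$$

**Definition 1.** A statistic is *attainable* if there are $\epsilon_T\to0$ and, for each $T$, an algorithm with $R_T\le\sqrt{\Phi_T}+\epsilon_T\sqrt T$ against every adaptive adversary. It is *stochastically attainable* if this is required only for i.i.d. losses.

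The algorithm in this definition may depend on $\phi$ in any way.

### 3.4 Optimistic Follow-the-Regularized-Leader

We use the following standard inequality; see Lemma 2 of Tsuchiya et al. (2023).

**Lemma 1.** Let $0\le\psi_1\le\psi_2\le\cdots$ be convex regularizers on a polytope, with Bregman divergences $D_t$. Let $x_t$ minimize $\langle f_t+\sum_{s<t}g_s,x\rangle+\psi_t(x)$, and suppose that $\psi_t$ is differentiable at $x_t$. Then, for every $x^*$ in the polytope,
$$\sum_{t\le T}\langle g_t,x_t-x^*\rangle\le\psi_T(x^*)+\sum_{t\le T}\sup_{x'}\{\langle g_t-f_t,x_t-x'\rangle-D_t(x',x_t)\}.$$

We call the summands on the right the *stability terms*. Unless stated otherwise, $f_t=0$.

## 4 PROPOSED ALGORITHM

FLD runs FTRL over actions. A second learner decides how to sample and how to estimate losses.

### 4.1 Blocks

Fix an integer $N\ge2$ and group rounds into blocks of length $n$. FLD-R uses $n=1$ and FLD-B uses $n=N$.

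Each loss coordinate is rounded to an adjacent multiple of $1/N$, independently and without bias. The learner does this for the coordinates it observes, and the analysis treats all coordinates as rounded. This leaves $R_T$ unchanged. The rounded losses of a block form an *outcome* $x$ in the finite set $\mathcal X=\{-1,-1+1/N,\dots,1\}^{d\times n}$.

A *policy* is a deterministic strategy for one block, based on the rounded feedback within that block. Let $\Pi$ be the finite set of policies. Actions are identified with constant policies, so $\Pi=\mathcal A$ when $n=1$.

Policy $\pi$ produces a transcript $O_\pi(x)$ of actions and observations, which determines its total loss $L_\pi(x)\in[-nd,nd]$. For $p\in\mathcal P(\Pi)$, let $L_p=\sum_\pi p(\pi)L_\pi$.

### 4.2 Designs and Rules

For $\nu\in\mathcal P(\mathcal A)$, put $\omega_a=\nu(a)^{1+1/\lambda}$ and $\bar\omega=\omega/\sum_a\omega_a$. A *design* for $\nu$ consists of $p\in\mathcal P(\Pi)$ and functions $g_a$, $a\in\operatorname{supp}\nu$, such that for all $x\in\mathcal X$,
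$$L_p(x)=L_\nu(x),\qquad \sum_\pi p(\pi)g_a(\pi,O_\pi(x))=L_a(x)-L_{\bar\omega}(x).\tag{1}$$
A design thus has the same expected loss as $\nu$ and estimates loss differences without bias. Importance weighting with $p=\nu$ is one example. The *variance* of a design is
$$v(x)=\sum_\pi p(\pi)\sum_a\omega_a\,g_a(\pi,O_\pi(x))^2 .$$

A *rule* $r$ consists of a design, a policy $\pi^+$ and a number $M\ge0$. Its cost is
$$c_r(x)=300\lambda\,v(x)+M\big(L_{\pi^+}(x)-L_\nu(x)\big).\tag{2}$$
The second term lets the learner pay for variance by occasionally playing a policy that beats $\nu$.

Call $P\in\mathcal P(\mathcal X)$ *tied* for $\nu$ if $\mathbb E_PL_\nu=\min_\pi\mathbb E_PL_\pi$. Let $V(\nu,P)$ be the infimum of $\mathbb E_Pv$ over designs for $\nu$.

**Lemma 2.** For each $\nu$ there is a finite set $\mathcal R_\nu$ of rules with the following property. For every $Q\in\mathcal P(\mathcal X)$, some $r\in\mathcal R_\nu$ satisfies either $\mathbb E_Qc_r<0$, or
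$$\mathbb E_Qc_r<600\lambda V(\nu,P)+1/N$$
for some tied $P$ of full support with $\|P-Q\|_1<3/N$.

These sets do not depend on any statistic.

### 4.3 Runs

Let $\alpha=1-1/\lambda$ and $Z(q)=\sum_aq(a)^\alpha-1$. A *run* has a budget $b$ and one of two modes.

| Mode | $\psi(q)$ | $\beta$ | $\tilde q(a)$ |
|---|---|---|---|
| 1 | $e-Z(q)$ | $b$ | $q(a)$ |
| 2 | $1-\log Z(q)$ | $b/\log T$ | $\min\{q(a),\,1-\max_{a'}q(a')\}$ |

Both regularizers are convex and nonnegative, and their FTRL iterates have full support.

Given $q$, put $\rho=\sum_a\tilde q(a)$, $\tilde\nu=\tilde q/\rho$ and $w=\rho/\beta$. Round the entries of $\tilde\nu$ down to multiples of $\delta=(600\lambda KNn^2d^2)^{-\lambda}$ and normalize. Call the result $\nu$. It ranges over a finite set, and
$$\nu\le2\tilde\nu,\qquad \tilde\nu(a)\le2\nu(a)\text{ on }\operatorname{supp}\nu,\qquad \tilde\nu(a)<\delta\text{ elsewhere}.\tag{3}$$

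For each possible $\nu$, the run keeps a separate anytime exponential-weights learner on $\mathcal R_\nu$. It also keeps a counter $Y$, initially zero.

**Algorithm 1: one run.** Repeat the following for each block until $Y\ge b$.

1. Compute $q=\arg\min_{q\in\mathcal P(\mathcal A)}\{\langle\sum\hat g,q\rangle+\beta\psi(q)\}$, where the sum is over earlier blocks of the run. Compute $\rho$, $\nu$ and $w$.
2. Let $\theta$ be the distribution of the learner for $\nu$. Draw a rule $(p,g,\pi^+,M)$ from $\theta$.
3. Play one of four kinds of block.
   - *Design:* with probability $\rho/8$, follow $\pi\sim p$.
   - *Bonus:* with probability $Mw$, follow $\pi^+$.
   - *Probe:* with probability $w/(Nd)$, play independent uniform actions.
   - *Plain:* play action $a$ throughout, with probability $q^\circ(a)=q(a)-\sigma\nu(a)$. Here $\sigma$ is the total probability of the first three kinds.
4. Let $\hat L_a=\mathbb 1[\text{plain block with }a]\,(L_a(x)+nd)/q^\circ(a)$. Set
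$$\hat g_a=\begin{cases}(8/\rho)\,\mathbb 1[\text{design block}]\,g_a(\pi,O_\pi(x)),&a\in\operatorname{supp}\nu,\\ \hat L_a-\sum_{a'}\bar\omega_{a'}\hat L_{a'},&\text{otherwise}.\end{cases}$$
5. After a probe, update the learner for $\nu$ with the losses $\hat c_r$ defined below. Otherwise set $\hat c_r=0$.
6. Add $\sum_r\theta(r)\hat c_r+3nw/N$ to $Y$.

Each cost has the form $c_r(x)=\sum_\pi F_{r,\pi}(O_\pi(x))$ with known functions $F_{r,\pi}$. After a probe, $\hat c_r$ is $NdK^n$ times the sum of these terms over the policies that would have played the same actions. A given policy qualifies with probability $K^{-n}$. Hence $\mathbb E[\hat c_r\mid\text{past},x]=wc_r(x)$.

**The full algorithm.** Appendix A.3 specifies constants $B_2<B_3<\cdots$ that tend to infinity and depend only on $\mathcal A$ and the version. Let $j_0$ be the least integer with $2^{j_0}\ge B_2$. In stage $j=j_0,j_0+1,\dots$, FLD sets
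$$b_j=2^j\log T,\qquad N_j=\max\{N:B_N\le2^j\}.$$
It performs a fresh run in mode 1 and then a fresh run in mode 2, both with these parameters. If fewer than $n$ rounds remain, it plays them arbitrarily.

## 5 REGRET ANALYSIS

### 5.1 Regret Upper and Lower Bounds

**Theorem 3 (Formal version of Theorem 1).** For every $\mathcal A$, $G\ge1$ and $\epsilon>0$, there is $B<\infty$ such that the following holds for all $T\ge3$ and all stochastically attainable statistics of memory $0$ and size $G$. Against every adaptive adversary, FLD-R satisfies
$$R_T\le O(\lambda)\sqrt{\Phi_T+\epsilon T}+B\log T.\tag{4}$$
In the stochastic regime,
$$R_T\le\Big(O(\lambda^2)\frac{\phi_{\mathcal D}+\epsilon}{\Delta}+B\Big)\log T=:\mathcal R.\tag{5}$$
With adversarial corruptions, $R_T\le\mathcal R+O(\sqrt{Cm\mathcal R})$.

**Theorem 4 (Formal version of Theorem 2).** For every $\mathcal A$, $k$, $G\ge1$ and $\epsilon>0$, there is $B<\infty$ such that FLD-B satisfies the three bounds of Theorem 3 for all $T\ge3$ and all attainable statistics of memory $k$ and size $G$. Here the adversary, including a corrupting one, must be oblivious.

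Neither algorithm depends on $k$, $G$ or $\epsilon$. Letting $\epsilon$ decrease slowly in (4) therefore gives $R_T\le O(\lambda)\sqrt{\Phi_T}+o(\sqrt T)$. The remainder is uniform over environments and over statistics of a given memory and size.

**Corollary 1.** Suppose that the losses lie in $[0,1]^d$. A third run can be added to each stage so that Theorems 3 and 4 remain valid and, against the same adversaries,
$$R_T\le O\Big(\sqrt{d\min\{L^*,mT-L^*,Q_2,V_1\}\log T}\Big)+B'\log T,$$
where $B'$ depends only on $\mathcal A$.

The next theorem shows that competing with all bounds has a price, even to leading order.

**Theorem 5.** For every $D\ge2$, there are an action set with $K=2^D$ actions and $K$ attainable statistics of memory $0$ with the following property. For every algorithm and every multiple $T$ of $D$, there are a deterministic loss sequence and one of these statistics such that
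$$\Phi_T=O(T\log D)\qquad\text{and}\qquad R_T\ge\sqrt{DT/2}.$$

### 5.2 Comparison with Existing Regret Bounds

The quantities $L^*$ and $Q_2$ are minima of additive quantities. An algorithm attaining a minimum attains each of its terms. Since $B$ is uniform over statistics of a given size, (4) recovers the minimum. For example, Theorem 3 applies to the variation and sparsity bounds of Bubeck et al. (2018) for $m=1$. It also applies to the first-order bound of Neu (2015) when all actions have equal size.

The bounds of Ito (2021) and Tsuchiya et al. (2023) contain a factor $\sqrt{\log T}$, so they are not literally of the form in Definition 1. Part (i) below gives versions that are. Part (ii) gives a nonparametric family.

**Proposition 1.** For a universal constant $c_0$, the following statistics are attainable.

(i) For any $\mathcal A$ and $\gamma\in(0,1]$,
$$c_0d\log(1+1/\gamma)\big(\|\ell(t)-\ell(t-1)\|_1+d\gamma\big).$$
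The norm may be replaced by $\|\ell(t)-z\|^2$ for any fixed $z\in[-1,1]^d$.

(ii) Let $\mathcal A=\{(e_i,\mathbf 1):i\in[K]\}\subseteq\{0,1\}^{2K}$, and write $\ell=(z,y)$. Partition $[K]$ into $J\ge2$ classes. Let $f$ be any Lipschitz map whose values lie in $[-1,1]^K$ and are constant on each class. The statistic is
$$c_0\big(\log J+K\lambda^2\|z(t)-f(y(t-k),\dots,y(t))\|^2\big).$$

In (ii), take singleton classes and a fixed sequence whose arm losses $z$ are an unknown Lipschitz function of the recent side coordinates $y$. FLD-B then has regret $O(\lambda^{3/2}\sqrt T)+o(\sqrt T)$. The earlier bounds in Table 1 can be at least of order $\sqrt{KT}$ on such a sequence.

### 5.3 Key Technique and Analysis

For an outcome $x=(x_1,\dots,x_n)$, let $\bar\phi(x)=\sum_{t=k+1}^n\phi(x_{t-k},\dots,x_t)$. The main step converts an arbitrary algorithm into a design.

**Lemma 3.** Suppose that $\phi$ is attainable, or that $n=1$, $k=0$ and $\phi$ is stochastically attainable. If $P$ has full support and is tied for $\nu$, then
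$$V(\nu,P)\le O(\lambda)\,(\mathbb E_P\bar\phi+kG).$$

The learner cannot observe $\phi$, but it can estimate the variance of a design. Lemma 3 therefore replaces every attainable bound by a quantity that can be minimized online.

To see how it is used, collect the blocks of a run that share a value of $\nu$. If their empirical distribution is far from tied, bonus blocks gain enough to pay for the variance. Otherwise, Lemma 3 supplies a design with small variance. Together with Lemma 2, this gives, up to lower-order terms,
$$Y\lesssim\frac{\lambda^2}{\beta}\sum_s\rho_s\bar\phi(x_s).$$

A run has expected regret $O(b)$ and ends only when $Y$ reaches $b$. Mode 1 thus stops the doubling at $b\approx\lambda\sqrt{\Phi_T}$. In mode 2, $\rho_s$ is at most a constant times the probability of playing a suboptimal action, so self-bounding applies. The appendix contains the complete proofs.

## 6 CONCLUSION AND FUTURE WORK

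To leading order and up to a factor $O(\log|\mathcal A|)$, all attainable memoryless Lipschitz bounds can be had at once, together with logarithmic stochastic regret. Against oblivious adversaries, the same holds with finite memory.

Three questions remain. The first is the exact price, which lies between $\sqrt{\lambda/\log\lambda}$ and $\lambda$. The second is whether Theorem 4 extends to adaptive adversaries. The third is which large families of statistics admit efficient algorithms with moderate lower-order terms.

## A COMMON ANALYSIS

### A.1 Proof of Lemma 2

Fix $Q$. If $Q$ is not tied, some $\pi^+$ satisfies $\mathbb E_QL_{\pi^+}<\mathbb E_QL_\nu$. Any design with a large enough $M$ then gives $\mathbb E_Qc_r<0$.

Suppose that $Q$ is tied, and let $U$ be uniform on $\mathcal X$. Under $U$ the losses are independent and centered, so every policy has expected loss zero. Hence $P=(1-1/N)Q+U/N$ is tied and has full support. It also satisfies $\|P-Q\|_1\le2/N$ and $Q\le2P$. A nearly optimal design for $P$, with $M=0$, gives the second alternative.

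For a fixed rule and a fixed $P$, both alternatives are open conditions on $Q$. Compactness of $\mathcal P(\mathcal X)$ gives a finite subcover. ∎

### A.2 Proof of Lemma 3

Fix any $\kappa>0$ with $\kappa^2\ge\mathbb E_P\bar\phi+kG$. Write $\langle f,y\rangle_P=\mathbb E_P[fy]$, and let $\mathcal H$ be the space of functions on $\mathcal X$ with mean zero under $P$. Let $J_\pi y=\mathbb E_P[y\mid O_\pi]$, which is an orthogonal projection on $\mathcal H$. For $p\in\mathcal P(\Pi)$ and $f\in\mathcal H$, define $J_p=\sum_\pi p(\pi)J_\pi$ and
$$\|f\|_p=\sup\{\langle y,f\rangle_P:\ y\in\mathcal H,\ \langle y,J_py\rangle_P\le1\}.$$

We use three facts about this norm.

- Since $\|f\|_p^2=\sup_y\{2\langle y,f\rangle_P-\langle y,J_py\rangle_P\}$, its square is convex and lower semicontinuous in $p$.
- If $p\ge tp'$, then $\|f\|_p^2\le\|f\|_{p'}^2/t$.
- If $\|f\|_p<\infty$, then $f=J_py$ for some $y$, and $\|f\|_p^2=\langle y,J_py\rangle_P$.

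Let $\Pi_0$ be the set of policies that minimize $\mathbb E_PL_\pi$. It contains $\operatorname{supp}\nu$ because $P$ is tied. For $h\in\mathcal H$, put
$$\Delta_h(p)=\langle h,L_p\rangle_P-\min_{\pi\in\Pi_0}\langle h,L_\pi\rangle_P .$$

**Lemma 4.** For each $h\in\mathcal H$, there is $p\in\mathcal P(\Pi_0)$ such that, for all $a,a'\in\operatorname{supp}\nu$,
$$\Delta_h(p)\le\kappa+\Delta_h(a),\qquad \|L_a-L_{a'}\|_p\le20\big(\kappa+\Delta_h(a)+\Delta_h(a')\big).$$

*Proof.* Run the algorithm from Definition 1 for $S$ blocks drawn independently from $P_h=P\cdot(1+h/\sqrt S)$. This is a distribution when $S$ is large. Given its random seed and the earlier transcripts, the algorithm follows some policy in each block. Let $p_S$ be the expected frequency of these policies.

In every environment used in this proof, $\Phi_{nS}\le(\kappa^2+o(1))S$. Indeed, at most $k$ terms per block cross a block boundary. The regret guarantee against $a$ therefore gives
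$$\sqrt S\,\mathbb E_P[L_{p_S}-L_a]+\langle h,L_{p_S}-L_a\rangle_P\le\kappa+o(1).$$
The first term is nonnegative and the second is bounded. Pass to a subsequence along which $p_S\to p$. Then $p$ is supported on $\Pi_0$ and satisfies the first claim.

For the second claim, fix $y\in\mathcal H$ with $\langle y,J_py\rangle_P<1/4$. By scaling, it suffices to prove
$$\langle y,L_a-L_{a'}\rangle_P\le10\big(\kappa+\Delta_h(a)+\Delta_h(a')\big).\tag{6}$$
We may assume that the left side is nonnegative.

*Case 1: $\phi$ is attainable.* Draw a uniform sign $\varsigma$. Set $\xi_1=0$, draw block $s$ from $P_{h+(\varsigma-\xi_s)y}$, and update
$$\xi_{s+1}=\xi_s+\frac{(1-\xi_s^2)\,J_\pi y/\sqrt S}{1+J_\pi h/\sqrt S}.$$
The right side is evaluated at the transcript of block $s$. It depends only on that transcript and on $\xi_s$, so an adaptive adversary can compute it.

By Bayes' rule and induction, $\xi_s$ is the conditional mean of $\varsigma$ given the seed and the earlier transcripts. Given these, block $s$ therefore has law $P_h$. Thus the transcripts, and hence the learner's losses, have the same law as in the i.i.d. experiment. Since $\xi_s$ is a martingale, for large $S$ and all $s\le S$,
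$$\mathbb E\xi_s^2\le(1+o(1))\langle y,J_{p_S}y\rangle_P\le1/2 .$$

Apply the regret guarantee against $a$ when $\varsigma=-1$ and against $a'$ when $\varsigma=1$, and average. The comparator's loss is $\frac12(L_a+L_{a'})-\frac\varsigma2(L_a-L_{a'})$. Moreover, $\mathbb E[\varsigma-\xi_s]=0$ and $\mathbb E[\varsigma(\varsigma-\xi_s)]=1-\mathbb E\xi_s^2\ge1/2$. Dividing by $\sqrt S$ and taking the limit gives
$$\Delta_h(p)-\tfrac12\big(\Delta_h(a)+\Delta_h(a')\big)+\tfrac14\langle y,L_a-L_{a'}\rangle_P\le\kappa .$$
Since $\Delta_h(p)\ge0$, this proves (6).

*Case 2: $n=1$ and $\phi$ is stochastically attainable.* Consider the i.i.d. environments $P_{h+y}$ and $P_{h-y}$. By the chain rule, the KL divergence from the law of the history under $P_h$ to its law under either alternative tends to $\frac12\langle y,J_py\rangle_P<1/8$. By Pinsker's inequality, both total variation distances are eventually at most $1/4$.

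In each alternative, the sum of the gaps of the played actions is nonnegative. By Markov's inequality, it exceeds $5\kappa\sqrt S$ with probability at most $1/5+o(1)$. Since $2(1/4+1/5)<1$, some action sequence has gap sum at most $5\kappa\sqrt S$ in both alternatives.

Let $\bar p$ be the empirical distribution of that sequence. Compare it with $a'$ under $P_{h+y}$ and with $a$ under $P_{h-y}$. Adding the two inequalities gives
$$2\big\{\sqrt S\,\mathbb E_P[L_{\bar p}-L_a]+\Delta_h(\bar p)\big\}-\Delta_h(a)-\Delta_h(a')+\langle y,L_a-L_{a'}\rangle_P\le10\kappa .$$
For large $S$, the expression in braces is nonnegative for every action, and hence for $\bar p$. This proves (6). ∎

Lemma 4 does not ensure that $L_p=L_\nu$. We obtain this by separation. Define
$$F(p)=\sum_a\omega_a\|L_a-L_{\bar\omega}\|_p^2,\qquad \mathcal C=\{p\in\mathcal P(\Pi_0):F(p)\le c_1\lambda\kappa^2\},$$
where the sum is over $\operatorname{supp}\nu$ and $c_1$ is a large universal constant. The set $\mathcal C$ is compact and convex, and $L_p-L_\nu\in\mathcal H$ for all its members.

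Suppose that no $p\in\mathcal C$ has $L_p=L_\nu$. Then there are $h\in\mathcal H$ and $\gamma>0$ such that
$$\Delta_h(p)-\Delta_h(\nu)\ge\gamma\quad\text{for all }p\in\mathcal C.\tag{7}$$
This is vacuous if $\mathcal C$ is empty. Rescale $(h,\gamma)$ so that $\max\{\gamma,\Delta_h(\nu)\}=\lambda\kappa$.

For $i\ge0$, let $p_i$ be given by Lemma 4 for $h/2^i$. Let $p$ put weight $t_i=\frac14 2^{-i(1+1/\lambda)}$ on $p_i$, and the remaining weight on a policy in $\Pi_0$ with $\Delta_h=0$. We have $\sum_it_i\le1/2$, $\sum_i2^it_i\le\lambda/2$ and $\Delta_h(p_i)\le2^i\kappa+\Delta_h(\nu)$. Hence
$$\Delta_h(p)-\Delta_h(\nu)\le\tfrac12\big(\lambda\kappa-\Delta_h(\nu)\big)<\gamma.\tag{8}$$

For $a,a'\in\operatorname{supp}\nu$, take the least $i\ge0$ with $2^i\kappa\ge\Delta_h(a)+\Delta_h(a')$. Then
$$\|L_a-L_{a'}\|_p^2\le\frac{(40\kappa)^2}{t_i}\le O(\kappa^2)\Big(1+\frac{\Delta_h(a)+\Delta_h(a')}{\kappa}\Big)^{1+1/\lambda}.$$
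Convexity gives $F(p)\le\sum_{a,a'}\omega_a\bar\omega_{a'}\|L_a-L_{a'}\|_p^2$. Therefore
$$F(p)\le O(\kappa^2)\Big(1+\sum_a\big(\nu(a)\Delta_h(a)/\kappa\big)^{1+1/\lambda}\Big)\le O(\kappa^2)(1+\lambda^{1+1/\lambda})=O(\lambda\kappa^2).$$
Thus $p\in\mathcal C$, and (8) contradicts (7).

Now take $p\in\mathcal C$ with $L_p=L_\nu$. Solve $J_py_a=L_a-L_{\bar\omega}$ and set $g_a(\pi,O_\pi)=J_\pi y_a$. This satisfies (1), and $\mathbb E_Pv=F(p)\le c_1\lambda\kappa^2$. ∎

### A.3 Regret of a Run

For a fixed $N$, only finitely many rules occur. Let $M_{\max}$ be their largest multiplier. Let $H$ be an upper bound on all values of $|\hat c_r|$ and $8|g_a|$, and on $8e\,nd$. With $H'$ from Lemma 6, choose the increasing sequence $(B_N)$ so that
$$B_N\ge\max\{N,\ 8(M_{\max}+1),\ 4e\lambda H,\ H+3n,\ 4H'\}.$$

In every run, $\beta\ge2^j\ge B_N$, so $\sigma\le\rho/4$. By (3),
$$q^\circ(a)\ge q(a)-\tilde q(a)/2\ge q(a)/2\ge\rho\tilde\nu(a)/2.\tag{9}$$
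In particular, the algorithm is well defined.

Under the assumptions of Theorems 3 and 4, the outcome of a block is independent of the learner's random choices in that block, given the past. This is the only place where FLD-B needs an oblivious adversary. We may also assume $T\ge\lambda$, since smaller horizons are absorbed by $B$.

**Lemma 5.** Conditional on its start, a run with budget $b$ has expected regret at most $O(b)$ against each fixed action.

*Proof.* We first bound the stability term. The weighted AM–GM inequality gives $\chi^\alpha\le(2\alpha-1)\chi+2(1-\alpha)\sqrt\chi$ for $\chi\ge0$. Equivalently,
$$\mathsf d(\chi):=1+\alpha(\chi-1)-\chi^\alpha\ge(\sqrt\chi-1)^2/\lambda .$$
Let $t=\sqrt\chi-1$. For every $\zeta\ge-1/(2\lambda)$, it follows that
$$\zeta(1-\chi)-\mathsf d(\chi)\le-2\zeta t-t^2/(2\lambda)\le2\lambda\zeta^2.\tag{10}$$

Write $\chi_a=q'(a)/q(a)$. In mode 1, $D_\psi(q',q)=\sum_aq(a)^\alpha\mathsf d(\chi_a)$. In mode 2, the inequality $-\log z\ge1-z$ shows that $D_\psi(q',q)$ is at least this sum divided by $Z(q)$.

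In mode 2, let $u=1-\max_aq(a)$. Then $u\le\rho\le2u$ and $Z(q)\le K^{1-\alpha}u^\alpha\le e\rho^\alpha$. In both modes, we conclude that
$$D_\psi(q',q)\ge e^{-1}\sum_{a:\,\tilde q(a)=q(a)}\tilde\nu(a)^\alpha\mathsf d(\chi_a).$$

At most one action $\hat a$ is missing from this sum, and in that case $\tilde\nu(\hat a)=1/2$. We then subtract $\hat g_{\hat a}$ from every coordinate of $\hat g$. This leaves the stability term unchanged and at most doubles $\sum_a\tilde\nu(a)^{1+1/\lambda}\hat g_a^2$.

Since $\sum_a\omega_a\ge K^{-1/\lambda}\ge1/e$, we have $\bar\omega\le e\nu\le2e\tilde\nu$. By (9), $\sum_a\bar\omega_a\hat L_a\le8e\,nd/\rho$. Also $\hat L_a\ge0$, and $|\hat g_a|\le H/\rho$ on $\operatorname{supp}\nu$. So every coordinate of the possibly shifted vector is at least $-2H/\rho$.

We can therefore apply (10) to each coordinate of that vector, with $\zeta=e\rho\tilde\nu(a)^{1/\lambda}\hat g_a/\beta$. In terms of the original vector, this gives
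$$\text{stability}\le\frac{4e\lambda\rho^2}{\beta}\sum_a\tilde\nu(a)^{1+1/\lambda}\hat g_a^2.\tag{11}$$

Now condition on the past, the outcome $x$ and the sampled rule. On $\operatorname{supp}\nu$, (3) gives $\tilde\nu(a)^{1+1/\lambda}\le3\omega_a$. These actions contribute at most $96e\lambda wv(x)\le300\lambda wv(x)$ to the expectation of (11).

For any other action, (9) gives
$$\mathbb E\hat g_a^2\le\frac{8n^2d^2}{\rho\tilde\nu(a)}+\frac{16e\,n^2d^2}{\rho}.$$
Together, these actions contribute at most $600\lambda Kn^2d^2\delta^{1/\lambda}w=w/N$.

By (1), the expected loss of the block is at most
$$L_q(x)+Mw\big(L_{\pi^+}(x)-L_\nu(x)\big)+2nw/N.$$
Its excess over $L_q(x)$, plus the expected stability term, is thus at most $wc_r(x)+3nw/N$. Averaged over the rule, this is exactly the expected increment of $Y$.

For every action, $\mathbb E\hat g_a=L_a(x)-L_{\bar\omega}(x)$. Lemma 1 and optional stopping now bound the expected regret against $q^*\in\mathcal P(\mathcal A)$ by $\beta\psi(q^*)+\mathbb EY$. The stopping rule gives $Y\le b+H+3n\le2b$.

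In mode 1, take $q^*$ to be the comparator itself, so that $\beta\psi(q^*)\le eb$. In mode 2, move mass $1/T$ from the comparator to another action. This costs at most $d$ and gives $Z(q^*)\ge1/(2\lambda T)$, so again $\beta\psi(q^*)=O(b)$. A final incomplete block costs at most $nd\le b$. ∎

### A.4 Growth of the Counter

Let $\phi_s$ be the sum of $\phi$ over the windows of $k+1$ unrounded losses that lie inside block $s$.

**Lemma 6.** There is a constant $H'$, depending only on $\mathcal A$, $n$ and $N$, with the following property. For each statistic covered by the relevant theorem, the final counter of a run satisfies, conditional on the start of the run,
$$\mathbb E\max\{Y,0\}\le O(\lambda^2)\,\mathbb E\sum_sw_s\Big(\phi_s+\frac{(k+1)Gn}{N}\Big)+H'.$$

*Proof.* Let $W=\sum_sw_s$. The expected number of probes is at most $\mathbb EW$. After $t$ updates, the learner for $\nu$ has regret $O(H\sqrt{t\log|\mathcal R_\nu|})$ on its estimated losses. For each pair $(\nu,r)$, the martingale
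$$\sum_{s:\nu_s=\nu}\big(\hat c_{r,s}-w_sc_r(x_s)\big)$$
has second moment at most $H^2\,\mathbb EW$. There are finitely many such pairs. Hence
$$Y\le\sum_\nu\min_{r\in\mathcal R_\nu}\sum_{s:\nu_s=\nu}w_sc_r(x_s)+\frac{3nW}{N}+\mathcal E,\tag{12}$$
where $\mathcal E\ge0$ and, for a constant $H_1=H_1(\mathcal A,n,N)$,
$$\mathbb E\mathcal E\le H_1\sqrt{\mathbb EW}\le\mathbb EW/N+NH_1^2 .$$

For each $\nu$ that occurs, let $Q$ be the $w_s$-weighted empirical distribution of its outcomes. Lemmas 2 and 3, together with $0\le\bar\phi\le nG$, give
$$\min_r\mathbb E_Qc_r\le O(\lambda^2)\big(\mathbb E_Q\bar\phi+Gn/N+kG\big).$$
In both versions, $kG=kGn/N$. The Lipschitz property gives $\bar\phi(x_s)\le\phi_s+Gn/N$. Substituting into (12) yields a nonnegative upper bound on $Y$. Taking expectations proves the lemma with $H'=NH_1^2$. ∎

## B PROOF OF THEOREMS 3 AND 4

### B.1 Preliminaries

Let $P_j$ be the probability that stage $j$ starts. Only finitely many of these are nonzero. By Lemma 5,
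$$R_T\le O\Big(\sum_jb_jP_j\Big).\tag{13}$$

Choose $j_\epsilon\ge j_0$ such that $(k+1)G/N_j\le\epsilon$ for all $j\ge j_\epsilon$. This choice does not depend on $T$. For a large universal constant $c_2$, define
$$X_1=c_2\lambda^2(\Phi_T+\epsilon T),\qquad X_2=c_2\lambda^2\log T\ \mathbb E\sum_{s\text{ in mode 2}}\rho_s(\phi_s+\epsilon n_s),$$
where $n_s$ is the length of block $s$. Let $X=\min\{X_1,X_2\}$.

Stage $j+1$ starts only if both counters of stage $j$ reach $b_j$. For $j\ge j_\epsilon$, Markov's inequality and Lemma 6 give $b_jP_{j+1}\le X/b_j+H'P_j$. Since $H'\le b_j/4$,
$$b_{j+1}P_{j+1}\le\frac{2X}{b_j}+\frac{b_jP_j}{2}.$$

Let $j_1$ be the first index $j\ge j_\epsilon$ with $b_j\ge\sqrt X$. Summing over $j\ge j_1$ gives
$$\sum_{j\ge j_1}b_jP_j\le2b_{j_1}+8X/b_{j_1}\le10b_{j_1}.$$
The earlier stages contribute at most $b_{j_1}$, and $b_{j_1}\le2\sqrt X+2^{j_\epsilon}\log T$. By (13),
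$$R_T\le O\big(\sqrt{\min\{X_1,X_2\}}\big)+O(2^{j_\epsilon})\log T.\tag{14}$$

### B.2 Proof for the Adversarial Regime

Using $X_1$ in (14) gives (4).

### B.3 Proof for the Stochastic Regime with Adversarial Corruptions

Let $U=\mathbb E\sum_{s\text{ in mode 2}}n_s\rho_s$. The uncorrupted losses of a block are independent of the past, and each loss vector occurs in at most $k+1$ windows. Therefore
$$\mathbb E\sum_{s\text{ in mode 2}}\rho_s\phi_s\le\phi_{\mathcal D}U+(k+1)GC.$$
Put $A=O(\lambda^2)(\phi_{\mathcal D}+\epsilon)\log T$. For a constant $B_0=B_0(\mathcal A,k,G,\epsilon)$, (14) gives
$$R_T\le\sqrt{AU}+\sqrt{CB_0\log T}+B_0\log T.\tag{15}$$

By (9), a block in mode 2 is plain and uses a suboptimal action with probability at least $(1-q(a^*))/2\ge\rho/4$. Corruptions change the regret against $a^*$ by at most $2mC$. Hence
$$R_T\ge\Delta U/4-2mC.$$

We may assume $R_T\ge0$. Substitute the resulting bound on $U$ into (15), and use $2\sqrt{AR_T/\Delta}\le R_T/2+2A/\Delta$. This gives
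$$R_T\le\mathcal R+O(\sqrt{Cm\mathcal R}),\qquad \mathcal R=4A/\Delta+2B_0\log T.$$
The case $C=0$ is (5). ∎

## C PROOF OF COROLLARY 1

We use LBINFV of Tsuchiya et al. (2023) with gradient-descent predictions, step size $1/4$ and their parameter $\epsilon$ equal to $1/2$. It maintains observable numbers $\alpha_i(t)\in[0,1]$, each at most the squared prediction error. Define
$$\Gamma=\log T\sum_i\Big(\frac94+\frac{\sum_t\alpha_i(t)}{\log T}\Big)^{1/2}.$$
For $T\ge\max\{d,55\}$, their Lemma 3 bounds its regret by $O(\mathbb E\Gamma+d^2)$. Their Lemma 7 gives, for every sequence $z(t)\in[0,1]^d$,
$$\sum_{t,i}\alpha_i(t)\le2\sum_{t,i}a_i(t)(\ell_i(t)-z_i(t))^2+16\sum_t\|z(t+1)-z(t)\|_1+2d.\tag{16}$$
Smaller horizons are absorbed by $B'$.

At the end of stage $j$, resume a single copy of LBINFV until $\Gamma\ge b_j$. Apply their Lemma 3 to the adversary that presents these rounds and then pads with zero losses. The padding adds no regret. It increases each $\sum_t\alpha_i(t)$ by at most $\sum_{s\ge0}(3/4)^{2s}<3$. So the regret on these rounds is $O(\mathbb E\Gamma+d^2)$.

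Let $j^*$ be the last stage. The stopping rule gives
$$\Gamma\le b_{j^*}+O(d\log T),\qquad b_{j^*}\le2\Gamma+b_{j_0}.$$
The first inequality preserves (13) up to an additive $O(d\log T+d^2)$, so Appendix B still applies. The second, with $\sum_jb_jP_j\le2\mathbb Eb_{j^*}$ and the Cauchy–Schwarz inequality, gives
$$R_T\le O\Big(\sqrt{d\log T\ \mathbb E\textstyle\sum_{t,i}\alpha_i(t)}\Big)+B'\log T.$$

Extending the sums on the right of (16) to all rounds can only increase them. Choose $z(t)$ to be $\ell(t)$, the minimizer in $Q_2$, $\mathbf 0$ or $\mathbf 1$. This bounds the expectation under the root by
$$O\big(d+\min\{V_1,\ Q_2,\ L^*+R_T,\ mT-L^*-R_T\}\big).$$
Solving for $R_T\ge0$ completes the proof. ∎

## D PROOFS OF PROPOSITION 1 AND THEOREM 5

### D.1 Proof of Proposition 1

Both parts add a small logarithmic barrier $-7\sum_i\log x_i$ to the regularizer, following Bubeck et al. (2018). For $|\xi|\le2$ and $\chi\ge2$,
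$$\xi(1-\chi)-7(\chi-1-\log\chi)\le0.\tag{17}$$
Hence, in each coordinate of the stability term, we need only consider $\chi=x_i'/x_i\le2$. We mix the comparator, with weight $1/T$, with a point whose coordinates are all at least $1/d$. The barrier then adds $O(d\log(dT))$ to the regret.

**(i)** Let $\varphi''(x)=1/(x(x+\gamma))$ and $\varphi(1)=\varphi'(1)=0$. Then $0\le\varphi\le\Lambda:=\log(1+1/\gamma)$ on $[0,1]$. Run optimistic FTRL on $\operatorname{conv}\mathcal A$ with $\beta_t\sum_i\varphi(x_i)$ plus the barrier, and sample $a(t)$ with mean $x(t)$.

Given a prediction $f_t\in[-1,1]^d$, let $\xi(t)=\ell(t)-f_t$. Estimate $\ell_i(t)$ by $f_{t,i}+a_i(t)\xi_i(t)/x_i(t)$. Set
$$W_t=4d+4d\gamma T+\sum_{s<t}\sum_ia_i(s)\xi_i(s)^2,\qquad \beta_t=\sqrt{W_t/(d\Lambda)}.$$

For $\chi\le2$, the divergence of $\varphi$ is at least $x_i(\chi-1)^2/(8(x_i+\gamma))$. With (17), the stability term is at most
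$$\frac2{\beta_t}\sum_ia_i(t)\xi_i(t)^2\Big(1+\frac{\gamma}{x_i(t)}\Big).$$
The terms containing $\gamma$ have total expectation at most $8d\gamma T/\beta_1$. The others sum to $O(\sqrt{d\Lambda W_{T+1}})$, since $W_{t+1}\le2W_t$. Lemma 1 gives
$$R_T\le O\big(\sqrt{d\Lambda\,\mathbb EW_{T+1}}+d\log(dT)\big).$$

Let $f_{t,i}$ be the last observed loss of base-arm $i$, initially zero. Then $\mathbb E\sum_{t,i}a_i(t)\xi_i(t)^2\le d+2V_1$, which proves the first claim. The choice $f_t=z$ proves the second.

**(ii)** The vector $y(t)$ is always observed and does not affect the regret. Run FTRL on $\mathcal P([K])$ with the barrier plus
$$\beta\Big(\log J+\sum_Eq(E)\log q(E)\Big)+\beta'\Big(\log K+\sum_iq_i\log q_i\Big),$$
where $E$ ranges over the classes, $\beta=\sqrt{T/\log J}$ and $\beta'=\sqrt T/\lambda$. The first $k$ rounds are played arbitrarily.

After playing $i$, use the unbiased estimate $f+e_i(z_i-f_i)/q_i$, where $f=f(y(t-k),\dots,y(t))$. By Pinsker's inequality on the classes, the part $f$ contributes at most $1/(2\beta)$ to the stability term.

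For $\chi\le2$ we have $\chi\log\chi-\chi+1\ge(\chi-1)^2/4$. With (17), the other part contributes at most $(z_i-f_i)^2/(\beta'q_i)$, which has expectation $\|z-f\|^2/\beta'$.

Let $W=\mathbb E\sum_t\|z(t)-f\|^2$, so that $W\le4KT$. Lemma 1 gives
$$R_T\le O\big(\sqrt{T\log J}\big)+\frac{\lambda W}{\sqrt T}+o(\sqrt T)\le O\big(\sqrt{T\log J+K\lambda^2W}\big)+o(\sqrt T).\qquad∎$$

### D.2 Proof of Theorem 5

Use the action set of Proposition 1(ii), and identify $[K]$ with the leaves of a binary tree of depth $D$. A leaf $i$ defines $D+1$ classes: the leaf itself and the $D$ subtrees that hang off its path from the root. Let $f^{(i)}(y)$ average $y$ within each class. By Proposition 1(ii), each statistic
$$\phi_i(z,y)=c_0\big(\log(D+1)+K\lambda^2\|z-f^{(i)}(y)\|^2\big)$$
is attainable.

We generate a random sequence in $D$ phases of equal length, starting at the root. In each round, draw a fresh uniform sign $\varsigma_t$. Let $z(t)=y(t)$ equal $\varsigma_t$ on the leaves below the left child of the current node, $-\varsigma_t$ on those below the right child, and zero elsewhere. At the end of a phase, move to a child whose total loss in that phase is nonpositive.

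This sequence does not depend on the learner, and the learner's expected $z$-loss is zero. By Khintchine's inequality, the final leaf $i$ has expected $z$-loss at most $-D\sqrt{T/(2D)}$. Some realization therefore has $R_T\ge\sqrt{DT/2}$.

On every realization, each $z(t)$ is constant on the classes of the final leaf. Hence $z(t)=f^{(i)}(y(t))$ in all rounds, and the statistic $\phi_i$ has $\Phi_T=c_0T\log(D+1)$. ∎
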